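\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Coordinatewise posterior contraction in sparse high dimensional clipped generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the $\ell_1$ posterior contraction theorem of Guha and Pati for clipped generalized linear models (GLM) to a simultaneous bound on every coefficient. We keep their spike-and-Laplace prior and take the covariates to be random. With $n$ observations, $d$ independent sub-Gaussian covariates and an $s$-sparse truth $\beta^*$, the posterior error in coordinate $j$ is at most of order $\sqrt{\log d/n}+\min(|\beta_j^*|,1)\,s\log d/n$. The bound holds up to sparsity $s=o(n/\log d)$, needs no mutual coherence or minimum signal condition, and extends to correlated Gaussian covariates. Its second term is absent in linear regression, and we show that no estimator can avoid it in logistic regression. Consequences include adaptive contraction in every $\ell_q$ norm, absence of false selections, and a smaller, signal dependent $\ell_1$ radius.
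\end{abstract}

\section{Introduction}
Generalized linear models \citep{MN} relate binary, count and continuous responses to covariates through a linear predictor. When the number $d$ of covariates exceeds the sample size $n$, one usually assumes that the true coefficient vector $\beta^*$ has only $s$ non-zero entries. Most guarantees then concern the total error. An $\ell_1$ bound of order $s\sqrt{\log d/n}$, however, allows all of that error to sit in the one coefficient a practitioner cares about.

For penalized least squares, individual coefficients are fairly well understood. \citet{Lounici} obtained the sup-norm rate $\sqrt{\log d/n}$ for the lasso under mutual coherence, which for random designs restricts $s$ to the order $\sqrt{n/\log d}$. For Gaussian designs, \citet[Theorem 5.1]{BZ} removed this restriction, at the price of the $\ell_1$ norms of the columns of the precision matrix. \citet{CLTZ} showed that the sample size needed for sup-norm recovery depends on whether the signal and noise may be chosen after the design is drawn.

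On the Bayesian side, \citet{CSV} proved $\ell_1$ and $\ell_2$ contraction for spike-and-Laplace priors in linear regression. Their sup-norm result needs mutual coherence. As they note, it covers $s=o(\sqrt{n/\log d})$ for i.i.d.\ Gaussian designs and excludes autoregressive correlations. For GLMs, rates for the total error are due to \citet{Jiang}, \citet{JG} and \citet{TM}, among others. \citet{GP} introduced clipped GLMs and gave the $\ell_1$ rate $s\sqrt{\log d/n}$ with no growth restriction on $\beta^*$. The finer results we know of pass through exact model selection, and so require every non-zero coefficient to be large. They also require $s^3\log d=o(n)$ in \citet{LCM}, and at least $s^2\log d=o(n)$ in the examples of \citet{LL}.

In this article we show that the posterior of \citet{GP} satisfies
\begin{equation}\label{intro}
|\beta_j-\beta_j^*|\le C\left\{\rho_j\sqrt{\frac{\log d}{n}}+\min(|\beta_j^*|,1)\,\frac{s\log d}{n}\right\}\quad\text{for all }j=1,\dots,d,
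\end{equation}
throughout their sparsity range $s\log d=o(n)$. Here $\rho_j$ is a normalized $\ell_1$ norm of a column of the precision matrix, equal to one for independent covariates. The second term is absent in linear regression. Both terms are necessary in logistic regression with random signs as covariates. To our knowledge, posterior sup-norm contraction at the optimal rate, beyond square-root sparsity and with no minimum signal condition, is new even for linear regression. We also replace the global identifiability conditions of \citet{GP}, which only the Gaussian model satisfies among their seven examples, by a local condition covering all seven.

The hypotheses of the two papers are not nested. We prove \eqref{intro} for random covariates, smooth clipping functions and $\log d\le n^{1/9}$, whereas their design is fixed. One of our ingredients, a bound on the score at a posterior draw, does hold for every fixed design.

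The main step compares the posterior with a measure that does not see one column of the design. This idea comes from the cavity method \citep{Tal}, and was used for the lasso by \citet{JM}. The closest Bayesian work is \citet{SS}, who leave out a variable or an observation to find the limits of finitely many posterior marginals, for $d$ proportional to $n$ and strongly log-concave priors. In our setting neither the prior nor the likelihood need be log-concave, and all $d>n$ coordinates must be controlled at once.

Sections \ref{sec:glm} and \ref{sec:prior} describe the model and the prior, and Section \ref{sec:ass} lists the assumptions. Section \ref{sec:rate} states the results. They are proved in Appendices \ref{app:1}--\ref{app:5}, with the lemmas collected in Appendix \ref{app:aux}.

\subsection{Notations}
We write $e_j$ for the $j$-th basis vector and $v_S$ for $v$ with the coordinates outside $S$ set to zero. Put
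\[
S^*=\supp(\beta^*),\quad s=|S^*|,\quad \Delta=\beta-\beta^*,\quad \tau=\sqrt{\frac{\log d}{n}},\quad \epsilon=\sqrt{\frac{s\log d}{n}}.
\]
The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the model and on the constants $K,\kappa,a$ of Section \ref{sec:ass}. Inequalities involving them are meant for all large $n$.

\section{The clipped GLM family}\label{sec:glm}
In the model of \citet{GP}, the response $y_i$ given $x_i\in\mathbb R^d$ has density $\exp\{\ell_i(x_i^\T\beta)\}$ with respect to a base measure, where
\[
\ell_i(t)=T_i\,\eta(t)-A(\eta(t)),\qquad T_i=T(y_i).
\]
Here $A$ is the log-partition function, and the clipping function $\eta$ keeps the natural parameter away from the region where $A''$ is large. The mean function and the Fisher weight are $\mu=A'\circ\eta$ and $w=\mu'\eta'$.

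\subsection{Smooth clipping}
\noindent\textbf{Assumption $\mathcal S$:} We have $\eta'>0$, and $A''$ is positive and bounded within some fixed distance of the range of $\eta$. The derivatives of $\eta$ of orders $1$ to $4$, and of $\mu$ of orders $1$ to $3$, are bounded and continuous. Either (a) $\eta(t)=t$, or (b) $\mu$ is bounded.
\medskip

Write $\theta_i=x_i^\T\beta^*$, $u_i=x_i^\T\Delta$, $Z_i=T_i-\mu(\theta_i)$ and $W_i=1+|Z_i|$. Since $\ell_i'=(T_i-\mu)\eta'$, for all real $t_0,u$ we have
\begin{equation}\label{F1}
\begin{split}
\ell_i(t_0+u)-\ell_i(t_0)&=\{T_i-\mu(t_0)\}\{\eta(t_0+u)-\eta(t_0)\}-D(t_0,u),\\
D(t_0,u)&:=\int_0^u\{\mu(t_0+t)-\mu(t_0)\}\eta'(t_0+t)\,dt\in[0,Cu^2].
\end{split}
\end{equation}
The function $D$ is the Kullback--Leibler (KL) divergence for one observation. It increases as $u$ moves away from zero. In each of the cases (a) and (b), differentiation gives
\begin{equation}\label{F2}
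|\ell_i'(t_0)|+\max_{k=2,3,4}\,\sup_t|\ell_i^{(k)}(t)|\le C\{1+|T_i-\mu(t_0)|\}.
\end{equation}
Given $x_i$, the variable $\ell_i'(\theta_i)$ has mean zero and variance $w(\theta_i)$, and $\ell_i''(\theta_i)$ has mean $-w(\theta_i)$. Under any parameter $\beta$, the bound on $A''$ makes $T_i-\mu(x_i^\T\beta)$ conditionally sub-exponential, uniformly in $x_i$ and $\beta$.

\subsection{Regression settings covered}
Linear regression with Gaussian errors of known variance falls under (a). Logistic regression falls under both (a) and (b). The Poisson, negative binomial, exponential, Pareto and Laplace models of \citet{GP} use $\eta(t)=t_*-\log(1+e^{t_*-t})$ with a constant $t_*$. In each of them the first four derivatives of $A$ are bounded on a half-line extending beyond $t_*$, so they fall under (b).

\section{The sparsity favoring prior}\label{sec:prior}
We use the prior of \citet{GP}, which is a complexity prior in the sense of \citet{CSV}:
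\begin{equation}\label{prior}
\Pi_n(d\beta)=\omega_n\sum_{S\subset\{1,\dots,d\}}\binom{d}{|S|}^{-1}\Big(\frac{\lambda}{2d^{a}}\Big)^{|S|}e^{-\lambda\|\beta\|_1}\,d\beta_S\,\delta_0(d\beta_{S^c}),
\end{equation}
where $\omega_n$ is a normalizing constant. Adding a coordinate to a model of size $k$ multiplies its weight in this sum by
\begin{equation}\label{ratio}
\pi_k=\frac{k+1}{d-k}\cdot\frac{\lambda}{2d^a}.
\end{equation}
With $L(\beta)=\sum_i\{\ell_i(x_i^\T\beta)-\ell_i(\theta_i)\}$, the posterior $\Pi_n(\cdot\mid X,Y)$ is proportional to $e^{L}\,\Pi_n$. It is well defined almost surely, because $\E e^{L(\beta)}=1$.

\section{Assumptions on the design, the truth and the prior}\label{sec:ass}
\subsection{Order assumptions}
We let $n\to\infty$ with $d=d_n$ and a sparsity bound $b_n$ satisfying
\begin{equation}\label{order}
d>n,\qquad b_n\log d=o(n),\qquad (\log d)^9\le n.
\end{equation}
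The last condition serves only to truncate unbounded variables, and we have not optimized its exponent.

\subsection{Design and identifiability assumptions}
\noindent\textbf{Assumption $\mathcal X$:} The pairs $(x_i,y_i)$ are i.i.d., and $x_i$ has mean zero and covariance $\Sigma$. For a constant $K$, either (i) the coordinates of $x_i$ are independent, with variance one and $\psi_2$ norm at most $K$, or (ii) $x_i$ is Gaussian and the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$.
\medskip

Define
\[
v_j=\Sigma^{-1}e_j/(\Sigma^{-1})_{jj},\qquad \rho_j=\|v_j\|_1\ge1 .
\]
In both cases $\|v_j\|_2\le C$, and $v_j^\T x_i$ is independent of $(x_{ik})_{k\ne j}$. Under (i) we have $v_j=e_j$ and $\rho_j=1$. For a first order autoregressive covariance, $\rho_j\le2$.

The IC (Dimension) assumption of \citet{GP} requires the divergence $\mathcal D_n(\beta)=\sum_iD(\theta_i,u_i)$ to satisfy
\begin{equation}\label{IC}
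\mathcal D_n(\beta)\ge n\phi_0^2\,\|\Delta\|_1^2/|\supp(\Delta)|
\end{equation}
for all sufficiently sparse $\Delta$, however long. If $\mu$ is bounded, then \eqref{F1} gives $D(t_0,u)\le C|u|$, so \eqref{IC} fails for every design. We ask instead for curvature at the truth alone.

\medskip
\noindent\textbf{IC (Local) Assumption:} With $I(\beta)=\E[w(x_1^\T\beta)x_1x_1^\T]$ and a constant $\kappa>0$, the truth belongs to
\[
\mathcal B_n=\{\beta:1\le|\supp(\beta)|\le b_n,\ v^\T I(\beta)v\ge\kappa\|v\|_2^2\text{ for all }v\}.
\]

We abbreviate $I=I(\beta^*)$. If $\inf w>0$, as in linear regression, then for small $\kappa$ the set $\mathcal B_n$ contains every non-zero $b_n$-sparse vector. No growth restriction is then imposed. In any model and for any fixed radius, $\mathcal B_n$ contains all such vectors in the Euclidean ball of that radius once $\kappa$ is small enough. This is because $w$ is positive and continuous and $x_1$ is sub-Gaussian. Some restriction is unavoidable in general: in logistic regression with $x_{ij}=\pm1$, the laws of the data under $te_1$ and $2te_1$ merge as $t\to\infty$.

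\subsection{Hyper-parameter selection}
\noindent\textbf{Assumption $\mathcal L$:} The exponent $a>0$ is fixed, and $\lambda$ is deterministic with $(Kd)^{-1}\le\lambda\le K\log d$.
\medskip

For covariates of constant magnitude this includes the range of $\lambda$ in \citet{GP}. The choice $a=2$, $\lambda=1$ is valid for all our results. The prior therefore needs no knowledge of $s$, $b_n$, $\kappa$ or $\Sigma$.

\section{Adaptive posterior contraction in every coordinate}\label{sec:rate}
We say that a statement about $\beta$ and the data holds \emph{with high probability} (w.h.p.) if
\[
\sup_{\beta^*\in\mathcal B_n}\E\big[\Pi_n(\text{the statement fails}\mid X,Y)\big]\to0 .
\]

\subsection{The score at a posterior draw}
The lasso has a small score because it solves an optimization problem. Our first result shows that a posterior draw has the same property, whatever the data.

\begin{theorem}\label{thm:1}
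Fix any data for which the posterior is defined. Let $t>0$, and let $v\in\mathbb R^d$ and $\Gamma>0$ satisfy $\sup_\beta|v^\T\nabla^2L(\beta)v|\le\Gamma$.
\begin{enumerate}
\item[(i)] For every $S\supset\supp(v)$,
\[
\Pi_n\big(|v^\T\nabla L(\beta)|>\lambda\|v\|_1+\sqrt{2\Gamma t}\ \big|\ \supp(\beta)=S,X,Y\big)\le2e^{-t}.
\]
\item[(ii)] If $v=e_j$, then
\[
\Pi_n\big(|\partial_jL(\beta)|>\lambda+\sqrt{2\Gamma t}\ \big|\ X,Y\big)\le2\big(1+d^{a+1}\sqrt\Gamma/\lambda\big)e^{-t}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:1}
Let $\mathcal S$(a) and $\mathcal L$ hold, with $\log d\le n<d$. For any fixed design with $\max_{i,j}|x_{ij}|\le K$,
\[
\sup_{\beta^*\in\mathbb R^d}\E\big[\Pi_n(\|\nabla\mathcal D_n(\beta)\|_\infty>Cn\tau\mid X,Y)\big]\to0 .
\]
\end{corollary}

Thus a posterior draw obeys a constraint of the kind defining the Dantzig selector \citep{CT}, with no sparsity or identifiability assumption. By convexity, the constraint gives $\mathcal D_n(\beta)\le Cn\tau\|\Delta\|_1$. Under \eqref{IC}, this yields the rate $\|\Delta\|_1\le Cs\tau/\phi_0^2$ of \citet{GP} for draws with at most $2s$ non-zero coordinates.

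\subsection{Posterior dimension and localization}
\begin{theorem}\label{thm:2}
Let \eqref{order} and Assumptions $\mathcal S$, $\mathcal X$ and $\mathcal L$ hold. Then w.h.p.\ $\beta$ belongs to
\[
\mathcal K=\Big\{\beta:\ |\supp(\beta)|\le Cs,\quad\|\Delta\|_1\le Cs\tau,\quad\|\Delta\|_2\le C\epsilon,\quad\sum_{i=1}^nu_i^4\le Cn\epsilon^4\Big\}.
\]
\end{theorem}

The first three bounds are of a familiar kind \citep{CSV,JG}. We prove them because we need them under IC (Local). The fourth says that the error in the linear predictor is spread evenly over the observations. It lets us control Taylor remainders without restricting $s$ further.

\subsection{Truth adaptive coordinatewise contraction}
We come to the main result. Put
\[
m_j=\begin{cases}0&\text{in linear regression with Gaussian errors},\\ \min(|\beta_j^*|,1)&\text{in all other models}.\end{cases}
\]

\begin{theorem}\label{thm:3}
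Let \eqref{order} and Assumptions $\mathcal S$, $\mathcal X$ and $\mathcal L$ hold. There is a constant $C$ such that
\[
\sup_{\beta^*\in\mathcal B_n}\E\left[\Pi_n\left(|\beta_j-\beta_j^*|>C\Big\{\rho_j\sqrt{\frac{\log d}{n}}+m_j\frac{s\log d}{n}\Big\}\text{ for some }j\ \Big|\ X,Y\right)\right]\to0 .
\]
\end{theorem}

By Theorem \ref{thm:2}, $\Delta$ has at most $Cs$ non-zero entries. Summing over them gives the following.

\begin{corollary}\label{cor:2}
Under the same hypotheses, w.h.p.\ and simultaneously for all $q\in[1,\infty]$,
\[
\|\beta-\beta^*\|_q\le C\big\{s^{1/q}\tau\max_j\rho_j+\|m\|_q\,\epsilon^2\big\}.
\]
\end{corollary}

We outline the proof of Theorem \ref{thm:3}. Let $R(\beta)=\nabla L(\beta)-\nabla L(\beta^*)+nI\Delta$. As in the analysis of the debiased lasso \citep{GBRD}, we start from the identity
\begin{equation}\label{identity}
n\Delta_j=(I^{-1}e_j)^\T\{\nabla L(\beta^*)-\nabla L(\beta)+R(\beta)\}.
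\end{equation}
The first term is a sum of independent variables, and Theorem \ref{thm:1} handles the second. Bounding the third uniformly over $\mathcal K$ gives $n\epsilon^2$, which exceeds $n\tau$ once $s>\sqrt{n/\log d}$. To do better, we condition on the responses and on all columns but the $j$-th. The posterior is then a mild random tilt of a fixed measure, too mild to align $\beta$ with the remaining column. Lemma \ref{lem:4} turns this into the bound $n\{\epsilon(|\Delta_j|+\tau)+m_j\epsilon^2\}$, and the part involving $\Delta_j$ can be moved to the left of \eqref{identity}.

\subsection{Model selection and a smaller $\ell_1$ radius}
\begin{theorem}\label{thm:4}
Under the hypotheses of Theorem \ref{thm:3}, w.h.p.\ $\supp(\beta)$ contains every $j$ with $|\beta_j^*|>C\rho_j\tau$. If moreover $\mathcal X$(i) holds and $a\ge2$, then for any $M_n\to\infty$, w.h.p.\ $\supp(\beta)\subset S^*$ and
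\begin{equation}\label{l1}
\|\beta-\beta^*\|_1\le\sum_{j}|\beta_j^*|\,\one\{|\beta_j^*|\le C\tau\}+M_n\frac{s}{\sqrt n}+C(1+\|m\|_2)\,\epsilon\,s\tau .
\end{equation}
\end{theorem}

Corollary 1 of \citet{GP} excludes strict supersets of $S^*$, using an exponent $a$ of order at least $b_n$. For independent covariates, Theorem \ref{thm:4} excludes every false selection with a fixed exponent, however weak the signals are. If all non-zero coefficients exceed $C\tau$ in size, it gives the strong selection consistency that they leave as a future problem.

In all seven examples $\|m\|_2\le C$; see Step 2 of Appendix \ref{app:2}. For slowly growing $M_n$, the last two terms of \eqref{l1} are then $o(s\tau)$. So the $\ell_1$ radius is of smaller order than that of \citet{GP} whenever only $o(s)$ of the non-zero coefficients lie below $C\tau$ in size.

\subsection{Optimality of the rate}
Let $\Theta(s,\gamma)=\{\beta:1\le|\supp(\beta)|\le s,\ \|\beta\|_\infty\le\gamma,\ \|\beta\|_2\le2\}$.

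\begin{theorem}\label{thm:5}
Consider logistic regression with $x_i$ uniform on $\{-1,1\}^d$. Let $d>n$, $2\le s\le d^{1/3}$, $s\log d=o(n)$ and $\tau\le\gamma\le1$. There is an absolute constant $c>0$ such that, for all large $n$ and all $q\in[1,\infty]$,
\[
\inf_{\widehat\beta}\sup_{\beta^*\in\Theta(s,\gamma)}\bbP\left(\|\widehat\beta-\beta^*\|_q\ge c\Big\{s^{1/q}\sqrt{\frac{\log d}{n}}+\gamma\,\frac{s\log d}{n}\Big\}\right)\ge\frac14 .
\]
\end{theorem}

On $\Theta(s,\gamma)$ we have $\|m\|_\infty\le\gamma$. We also have $\|m\|_q\le2$ for $q\ge2$, and $\|m\|_q\epsilon^2\le2\epsilon s^{1/q}\tau$ for $q\le2$. Hence Corollary \ref{cor:2} matches the lower bound in sup-norm for every $\gamma$, and in every $\ell_q$ norm for $\gamma=1$. The posterior attains these rates without knowing $s$ or $\gamma$.

The second term reflects a classical effect: omitted covariates attenuate a logistic coefficient even when they are independent of its covariate \citep{GWP}. We combine this with a mixture of undetectable sparse alternatives, as \citet{CG} did for linear regression with unknown design covariance. Here the design law is known.

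\section{Conclusion}
For random designs, the spike-and-Laplace posterior in a clipped GLM is accurate in every coordinate, over the whole sparsity range $s\log d=o(n)$. The cost of nonlinearity is a relative error of order $s\log d/n$. Theorem \ref{thm:5} shows that this cost cannot be removed under our assumptions, though it may be smaller for particular design laws. We have not determined the best dependence on $\rho_j$. Dependent non-Gaussian covariates also remain open, since our proof uses the independence of $v_j^\T x_i$ from the other coordinates.

\appendix
\section{Proof of Theorem \ref{thm:1} and Corollary \ref{cor:1}}\label{app:1}
Given $\supp(\beta)=S$, the posterior has a density on $\mathbb R^S$ proportional to $e^{L(\beta)-\lambda\|\beta\|_1}$. Write $\E_S$ for the corresponding expectation. We use the standard translation argument for the score of a log-smooth density. For real $h$,
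\[
1=\E_S\,e^{L(\beta+hv)-L(\beta)-\lambda\|\beta+hv\|_1+\lambda\|\beta\|_1}\ge\E_S\,e^{hv^\T\nabla L(\beta)-h^2\Gamma/2-\lambda|h|\|v\|_1}.
\]
Markov's inequality with $h=\pm\sqrt{2t/\Gamma}$ gives (i).

In (ii), the part of the event on which $\beta_j\ne0$ has probability at most $2e^{-t}$, by (i). For the rest, condition on $(\beta_l)_{l\ne j}$. Let $\beta'$ be the vector with these coordinates and $\beta'_j=0$, and let $k=|\supp(\beta')|$. Suppose that $g=|\partial_jL(\beta')|-\lambda>\sqrt{2\Gamma t}$. By \eqref{ratio}, the conditional odds of $\beta_j\neq0$ against $\beta_j=0$ are
\[
\pi_k\int e^{L(\beta'+he_j)-L(\beta')-\lambda|h|}\,dh\ge\frac{\lambda}{2d^{a+1}}\int_0^\infty e^{gh-\Gamma h^2/2}\,dh\ge\frac{\lambda e^{t}}{2d^{a+1}\sqrt\Gamma}.
\]
This proves (ii). When $\Gamma=Cn$ works for every $e_j$, taking $t=(a+5)\log d$ and using Assumption $\mathcal L$ gives
\begin{equation}\label{dantzig}
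\Pi_n(\|\nabla L(\beta)\|_\infty>Cn\tau\mid X,Y)\le C/d .
\end{equation}

In Corollary \ref{cor:1}, $\ell_i''=-A''$ is bounded, so \eqref{dantzig} applies. Moreover $\nabla\mathcal D_n(\beta)=\sum_iZ_ix_i-\nabla L(\beta)$. The $Z_i$ are sub-Gaussian because $A''$ is bounded on $\mathbb R$. Hence $\|\sum_iZ_ix_i\|_\infty\le Cn\tau$ with probability at least $1-1/d$. \qed

\section{Proof of Theorem \ref{thm:2}}\label{app:2}
Steps 1--3 follow the prior mass and testing scheme of \citet{GGV}, with a cone argument for the Laplace slab as in \citet{CSV}. Let $\chi(g)=g/\max(1,|g|)$ and $\mathcal V(r)=\{v:\|v\|_2=1,\ \|v\|_1\le r\sqrt s\}$. For a unit vector $v$ and $g=x_1^\T v$, IC (Local) and Cauchy--Schwarz give
\begin{equation}\label{smallball}
\kappa^2\le\big(\E[w(\theta_1)g^2]\big)^2\le\E[w(\theta_1)\chi(g)^2]\ \E[w(\theta_1)g^2\max(1,g^2)]\le C\,\E[w(\theta_1)\chi(g)^2].
\end{equation}

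\emph{Step 1: the marginal likelihood.} The set $\{\supp(\beta)=S^*,\ \|\Delta\|_\infty\le1/d\}$ has prior mass at least $\omega_ne^{-\lambda\|\beta^*\|_1}d^{-(a+4)s}$. On it, \eqref{F1} gives $\E|L(\beta)|\le C(\sqrt n\|\Delta\|_2+n\|\Delta\|_2^2)\le C$. By the inequalities of Jensen and Markov, with probability at least $1-C/\log d$,
\begin{equation}\label{denominator}
\int e^L\,d\Pi_n\ge\omega_ne^{-\lambda\|\beta^*\|_1}d^{-(a+5)s}.
\end{equation}

\emph{Step 2: the dimension.} If $\mathcal S$(b) holds, put $\mathcal C=\emptyset$. Otherwise put $\mathcal C=\{\beta^*+tv:t\ge1,\ v\in\mathcal V(4)\}$. We claim that
\begin{equation}\label{laplace}
\|\beta^*\|_1-\|\beta\|_1\le C\sqrt s-\|\Delta\|_1/2\qquad\text{for }\beta\notin\mathcal C .
\end{equation}
Under (b), $\mu'$ is non-negative, integrable and Lipschitz, so $w$ vanishes at $\pm\infty$. Therefore
\[
\kappa\|\beta^*\|_2^2\le\E[w(\theta_1)\theta_1^2]\le C+\kappa\|\beta^*\|_2^2/2,
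\]
and $\|\beta^*\|_2\le C$. The claim then follows from $\|\beta^*\|_1-\|\beta\|_1\le2\|\beta^*\|_1-\|\Delta\|_1$. In the other case it follows from
\begin{equation}\label{cone}
\|\beta^*\|_1-\|\beta\|_1\le2\sqrt s\|\Delta\|_2-\|\Delta\|_1,
\end{equation}
because outside $\mathcal C$ either $\|\Delta\|_2<1$ or $\|\Delta\|_1>4\sqrt s\|\Delta\|_2$. Inserting \eqref{laplace} in \eqref{prior} and integrating, we get
\begin{equation}\label{mass}
e^{\lambda\|\beta^*\|_1}\,\Pi_n(\beta\notin\mathcal C,\ |\supp(\beta)|=k)\le\omega_nd^{Cs}(2d^{-a})^k .
\end{equation}
By \eqref{denominator}, \eqref{mass} and $\E e^L=1$, there is a constant $C_1$ such that w.h.p.\ either $\beta\in\mathcal C$ or $|\supp(\beta)|\le C_1s$.

It remains to exclude $\mathcal C$ when $\eta(t)=t$. For $0<\delta\le1$,
\[
D(\theta_i,g)\ge D(\theta_i,\delta\chi(g))\ge\delta^2w(\theta_i)\chi(g)^2/2-C\delta^3 .
\]
Hence $L(\beta^*+v)\le\sum_i\varphi_i(x_i^\T v)+Cn\delta^3$, where $\varphi_i(g)=Z_ig-\delta^2w(\theta_i)\chi(g)^2/2$. Fix a small $\delta$. By \eqref{smallball}, Lemma \ref{lem:1}(ii) and $\epsilon\to0$, w.h.p.\ $L(\beta^*+v)\le-cn$ for all $v\in\mathcal V(4)$. Since $L$ is concave and vanishes at $\beta^*$, it follows that $L(\beta)\le-cn\|\Delta\|_2$ on $\mathcal C$. Now \eqref{cone} and $\lambda\sqrt s=o(n)$ give
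\[
e^{\lambda\|\beta^*\|_1}\int_{\mathcal C}e^L\,d\Pi_n\le2\omega_ne^{-cn/2}.
\]
By \eqref{denominator} and $s\log d=o(n)$, w.h.p.\ $\beta\notin\mathcal C$.

\emph{Step 3: the $\ell_2$ and $\ell_1$ errors.} Let $\mathcal V=\mathcal V(\sqrt{C_1+1})$ and $\Psi=\sup_{v\in\mathcal V}\sum_iZ_i\chi(x_i^\T v)$. Lemma \ref{lem:1}(ii) gives $\E\Psi\le Cn\epsilon$. The Efron--Stein inequality bounds the variance of $\Psi$ by $Cn=o(n^2\epsilon^2)$. So w.h.p.\ $\Psi\le C_2n\epsilon$ for a constant $C_2$.

Take a large constant $M$, and let $\beta=\beta^*+tv$ with $v\in\mathcal V$ and $t\ge M\epsilon$. With $g_i=x_i^\T v$, the monotonicity of $\mu$ and Taylor's theorem give
\[
Z_i\chi(g_i)\ge\{T_i-\mu(x_i^\T\beta)\}\chi(g_i)+M\epsilon\,\mu'(\theta_i)\chi(g_i)^2-CM^2\epsilon^2 .
\]
Under the parameter $\beta$, the right sides are i.i.d.\ and uniformly sub-exponential. Their mean is at least $cM\epsilon$, by \eqref{smallball} and $\mu'\ge cw$. Bernstein's inequality yields
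\[
\E\big[e^{L(\beta)}\one\{\Psi\le C_2n\epsilon\}\big]=\bbP_\beta(\Psi\le C_2n\epsilon)\le d^{-cM^2s},
\]
with $c$ independent of $M$. Integrate this over such $\beta\notin\mathcal C$, and use \eqref{denominator} and \eqref{mass}. For $M$ large, w.h.p.\ $\beta$ lies in the deterministic set
\[
\mathcal K_0=\{\beta:|\supp(\beta)|\le C_1s,\ \|\Delta\|_2\le M\epsilon\}.
\]
On this set $\|\Delta\|_1\le Cs\tau$.

\emph{Step 4: fourth moments.} Put $g_i=u_i/(C_3\epsilon)$, with $C_3$ so large that $\E e^{2g_i^2}\le2$ for each fixed $\beta\in\mathcal K_0$. Let $\widetilde\nu$ be the posterior conditioned on $\mathcal K_0$, and let $\nu_i$ be the same measure computed without observation $i$. Since $\nu_i$ is independent of $x_i$, the variable $z_i=\log\int e^{2g_i^2}d\nu_i\ge0$ satisfies $\E e^{z_i}\le2$.

The measure $\widetilde\nu$ is the tilt of $\nu_i$ by $\ell_i(\theta_i+u_i)-\ell_i(\theta_i)$. By \eqref{F1}, Lemma \ref{lem:2} applies with $t=C|Z_i|$ and $h=C$. It gives
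\[
\E\int g_i^6\,d\widetilde\nu\le C\,\E(1+Z_i^2+z_i)^3\le C .
\]
Now write
\[
\sum_ig_i^4\le\sum_i\min(|g_i|,\epsilon^{-1/6})^4+\epsilon^{1/3}\sum_ig_i^6 .
\]
The last term is at most $n$ w.h.p., by Markov's inequality. For fixed $\beta\in\mathcal K_0$, the first sum on the right has mean at most $Cn$. By Lemma \ref{lem:1}(ii), its largest deviation from this mean over $\mathcal K_0$ has expectation at most $C\epsilon^{-1/2}\sqrt s\,n\tau=Cn\epsilon^{1/2}$. Hence w.h.p.\ $\sum_ig_i^4\le Cn$. \qed

\section{Proof of Theorem \ref{thm:3}}\label{app:3}
Write $I^{-1}e_j=\alpha_jv_j+r_j$ as in Lemma \ref{lem:3}, and let $S=\supp(\beta)$. We bound the terms of \eqref{identity} in turn. Each bound holds w.h.p., simultaneously for all $j$.

Lemma \ref{lem:1}(i) gives $|(I^{-1}e_j)^\T\nabla L(\beta^*)|\le Cn\tau$ and $\sum_iW_ix_{ij}^2\le Cn$. By \eqref{F2}, the second bound makes \eqref{dantzig} available. Thus $\|\nabla L(\beta)\|_\infty\le Cn\tau$, and
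\[
|v_j^\T\nabla L(\beta)|\le C\rho_jn\tau .
\]

We split $r_j$ according to $S$. For $k\notin S$ we have $m_k\le|\beta_k^*|=|\Delta_k|$. So Lemma \ref{lem:3} and Theorem \ref{thm:2} give
\begin{equation}\label{offS}
|(r_j)_{S^c}^\T\nabla L(\beta)|\le Cm_j\|\Delta\|_1\,n\tau\le Cm_jn\epsilon^2 .
\end{equation}
The vector $(r_j)_S$ is supported in $S^*$ and has $\ell_2$ norm at most $Cm_j$. By \eqref{F2} and Lemma \ref{lem:1}(iii), Theorem \ref{thm:1}(i) applies to it with $\Gamma=Cn$, for every $S$. Take $t=2\log d$, average over $S$, and use a union bound over $j$. Since $\lambda\sqrt s\le Kn\epsilon^2$, this gives
\[
|(r_j)_S^\T\nabla L(\beta)|\le Cm_j\lambda\sqrt s+Cn\tau\le Cn(m_j\epsilon^2+\tau).
\]

Finally, Lemma \ref{lem:4} gives
\begin{equation}\label{remainder}
|(I^{-1}e_j)^\T R(\beta)|\le Cn\{\epsilon(|\Delta_j|+\tau)+m_j\epsilon^2\}.
\end{equation}
Substituting in \eqref{identity}, we obtain $|\Delta_j|\le C(\rho_j\tau+m_j\epsilon^2)+C\epsilon|\Delta_j|$. As $\epsilon\to0$ uniformly over $\mathcal B_n$, the theorem follows. \qed

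\section{Proof of Theorem \ref{thm:4}}\label{app:4}
If $\beta_j=0$, the bound of Theorem \ref{thm:3} gives $|\beta_j^*|\le C\rho_j\tau+C\epsilon^2|\beta_j^*|$. This proves the first claim. Assume from now on that $\mathcal X$(i) holds and $a\ge2$.

\emph{No false selections.} Let $\mathcal H$ be the set of $\beta\in\mathcal K$ that satisfy the bounds of Theorem \ref{thm:3} and Lemma \ref{lem:4}. Then w.h.p.\ $\beta\in\mathcal H$. Take $j\notin S^*$ and put $G_j=\partial_jL(\beta^*)$. Independence of the coordinates gives $Ie_j=I_{jj}e_j$. On $\mathcal H$ we therefore have
\[
|\beta_j|\le C\tau,\qquad\partial_jL(\beta)=G_j-nI_{jj}\beta_j+O(n\epsilon\tau).
\]
Let $\beta'=\beta-\beta_je_j$. By \eqref{F2}, Lemma \ref{lem:1}(i) and Cauchy--Schwarz, the following holds w.h.p.\ for all such $j$ and $\beta$, along the segment from $\beta$ to $\beta'$:
\[
\partial_j^2L=\sum_ix_{ij}^2\ell_i''(\theta_i)+O\Big(\sum_iW_ix_{ij}^2(|u_i|+\tau|x_{ij}|)\Big)=-nI_{jj}+O(n\epsilon).
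\]
Expanding $L$ around $\beta$ gives
\[
L(\beta)-L(\beta')=\beta_jG_j-nI_{jj}\beta_j^2/2+O(\epsilon\log d)\le G_j^2/(2nI_{jj})+o(\log d).
\]
Lemma \ref{lem:1}(i) with $k=9/8$ shows that w.h.p.\ $G_j^2/(2nI_{jj})\le(9/8+o(1))\log d$ for all $j$. Hence $e^{L(\beta)}\le d^{5/4}e^{L(\beta')}$ on $\mathcal H$. Integrate over $|\beta_j|\le C\tau$, and compare each model containing $j$ with the same model without $j$. By \eqref{ratio},
\[
\sum_{j\notin S^*}\Pi_n(\beta\in\mathcal H,\ \beta_j\ne0\mid X,Y)\le d\cdot d^{5/4}\cdot C\tau\max_{k\le Cs}\pi_k\le Cs\tau\lambda\,d^{5/4-a}.
\]
This tends to zero, because $s\tau\le\sqrt d$, $\lambda\le K\log d$ and $a\ge2$.

\emph{The $\ell_1$ bound.} We may now assume that $S=\supp(\beta)\subset S^*$. By the first claim, the coordinates outside $S$ contribute at most the first term of \eqref{l1}. For $j\in S^*$ put $h_j=I^{-1}e_j=\alpha_je_j+r_j$. This vector is supported in $S^*$, and $\lambda\|h_j\|_1\le C(\sqrt n+m_jn\epsilon^2)$. For $j\in S$, \eqref{identity}, \eqref{offS} and \eqref{remainder} give
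\[
n|\Delta_j|/2\le|h_j^\T\nabla L(\beta^*)|+\big(|(h_j)_S^\T\nabla L(\beta)|-\lambda\|h_j\|_1\big)_++C\big(\sqrt n+n\epsilon\tau+m_jn\epsilon^2\big).
\]
For every $j\in S^*$, the first term on the right has mean at most $C\sqrt n$. On the event of Lemma \ref{lem:1}(iii), Theorem \ref{thm:1}(i) shows that the second has posterior mean at most $C\sqrt n$. Sum over $j$, apply Markov's inequality to these two sums, and use $\|m\|_1\epsilon^2\le\|m\|_2\,\epsilon s\tau$. \qed

\section{Proof of Theorem \ref{thm:5}}\label{app:5}
It suffices to prove the bound for each of the two terms separately. We use Fano's inequality and the $\chi^2$ bound for testing a point against a mixture \citep[Chapter 2]{Tsy}. Put $h=\tau/2$, and let $\one_U$ be the indicator vector of a set $U$.

\emph{The first term.} Form $s$ disjoint blocks of $N=\lfloor d/s\rfloor$ coordinates, and consider the sets $U$ with one element in each block. A greedy choice gives at least $N^s/(2^sN^{s/2})\ge d^{s/4}$ such sets, any two differing in at least $s/2$ blocks. The vectors $h\one_U$ lie in $\Theta(s,\gamma)$ and are $hs^{1/q}$-separated in $\ell_q$. The KL divergence of each of their laws from the law at $\beta=0$ is at most $nsh^2/8=(s\log d)/32$. Fano's inequality gives the claim.

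\emph{The second term.} Let $\sigma$ be the logistic function and $\widetilde x=(2y-1)x$. One observation has density $2\sigma(\widetilde x^\T\beta)$ with respect to the uniform law of $(x,y)$, under which $\widetilde x$ is uniform on the cube. Let $U$ be a uniformly random subset of $\{2,\dots,d\}$ of size $s-1$, and put
\[
\beta^U=\gamma e_1+h\one_U\in\Theta(s,\gamma).
\]
Let $V$ be $h$ times a sum of $s-1$ independent random signs, and define $\gamma_0$ by $\sigma(\gamma_0)=\E\sigma(\gamma+V)$. Since $V$ is symmetric, we also have $\sigma(-\gamma_0)=\E\sigma(-\gamma+V)$, and
\[
\tanh(\gamma_0/2)=\E\,\frac{\sinh\gamma}{\cosh\gamma+\cosh V}.
\]
At $V=0$ the fraction equals $\tanh(\gamma/2)$. Hence $0<\gamma_0<\gamma$, and
\[
\gamma-\gamma_0\ge c\gamma\,\E\min(V^2,1)\ge c\gamma\,(\E V^2-\E V^4)\ge c\gamma\epsilon^2 .
\]

Let $p_U$ and $p_0$ be the densities of one observation under $\beta^U$ and $\gamma_0e_1$. Under the uniform law and given $\widetilde x_1$, the mean of $p_U$ is exactly $p_0$, and $p_0\ge1/2$. The conditional covariance of $p_U$ and $p_{U'}$ is the variance of a $\frac12$-Lipschitz function of $h\sum_{k\in U\cap U'}\widetilde x_k$. It is therefore at most $h^2|U\cap U'|/4$, which gives
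\[
\int p_Up_{U'}/p_0\le1+h^2|U\cap U'|/2 .
\]
Let $U'$ be an independent copy of $U$. The $\chi^2$ divergence of the mixture of the $n$-sample laws from the law under $\gamma_0e_1$ satisfies
\[
1+\chi^2\le\E\,d^{|U\cap U'|/8}\le\Big(1+\frac{s\,d^{1/8}}{d-1}\Big)^s\to1 .
\]
The second inequality follows by expanding over subsets $J\subset U$ and using $\bbP(J\subset U')\le\{s/(d-1)\}^{|J|}$. The limit uses $s\le d^{1/3}$. So the two error probabilities of any test sum to at least $1-o(1)$, while the first coordinates under the two hypotheses differ by at least $c\gamma\epsilon^2$. \qed

\section{Auxiliary results}\label{app:aux}
The hypotheses of Theorem \ref{thm:3} are in force. Lemma \ref{lem:1} collects concentration bounds, Lemma \ref{lem:2} concerns tilted measures, and Lemma \ref{lem:3} describes $I^{-1}$. Lemma \ref{lem:4} contains the cavity argument, and is the only one that relies on Theorem \ref{thm:2}. The inequalities of Bernstein and Efron--Stein can be found in \citet{BLM}.

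Say that a random variable $V$ has \emph{order} $p$ if $\bbP(|V|>Ct^p)\le Ce^{-t}$ for all $t\ge1$. Then $W_i$ has order $1$, and $x_i^\T v$ has order $1/2$ when $\|v\|_2\le C$. Orders add under multiplication.

\begin{lemma}\label{lem:1}
(i) Let $V_1,\dots,V_n$ be i.i.d.\ of order $p$, and fix $k>0$. With probability at least $1-3d^{-k}$,
\[
\Big|\sum_i(V_i-\E V_i)\Big|\le\sqrt{2kn\,\E V_1^2\log d}+C_{k,p}(\log d)^{p+1}.
\]
In particular, with probability at least $1-3d^{-10}$, the left side is at most $Cn\tau$ if $p\le3$, and $|\sum_iV_i|\le Cn$ if $p\le8$.

(ii) Let $\varphi_i$ be a function determined by $(x_i,y_i)$, with $\varphi_i(0)=0$ and Lipschitz constant at most $\Lambda W_i$. Then
\[
\E\sup_{\|v\|_1\le r}\Big|\sum_i\{\varphi_i(x_i^\T v)-\E\varphi_i(x_i^\T v)\}\Big|\le C\Lambda r\,n\tau .
\]

(iii) W.h.p., $\sum_iW_i(x_i^\T v)^2\le Cn\|v\|_2^2$ for all $v$ supported in $S^*$.
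\end{lemma}

\begin{proof}
(i) Truncate $V_i$ at a large multiple of $(\log d)^p$. This changes no summand outside an event of probability $d^{-k}$, and moves the mean of the sum by at most one. Apply Bernstein's inequality to the truncated variables. The two special cases follow from $(\log d)^9\le n$.

(ii) Let $\sigma_i$ be independent random signs. The contraction inequality \citep[Theorem 4.12]{LT} states that $\E\sup_t|\sum_i\sigma_if_i(t_i)|\le2\,\E\sup_t|\sum_i\sigma_it_i|$, for $t$ ranging over a bounded subset of $\mathbb R^n$ and $1$-Lipschitz $f_i$ with $f_i(0)=0$. Symmetrize, and apply it conditionally on the data with $f_i(t)=\varphi_i(t/W_i)/\Lambda$. The left side is at most
\[
4\Lambda r\,\E\Big\|\sum_i\sigma_iW_ix_i\Big\|_\infty\le C\Lambda r\sqrt{\log d}\,\Big(\E\max_j\sum_iW_i^2x_{ij}^2\Big)^{1/2}.
\]
By (i), the maximum is at most $Cn$ outside an event of probability $3d^{-9}$. Its second moment is at most $Cdn^2$, so its mean is at most $Cn$.

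(iii) W.h.p.\ every $W_i$ equals $\overline W_i=\min(W_i,C\log n)$. For a unit vector $v$ and an integer $k\ge2$,
\[
\E\big[\{\overline W_i(x_i^\T v)^2\}^k\big]\le(C\log n)^{k-2}\,\E\big[W_i^2(x_i^\T v)^{2k}\big]\le C\,k!\,(C\log n)^{k-2}.
\]
By the moment form of Bernstein's inequality, $\sum_i\overline W_i(x_i^\T v)^2\le Cn$ outside an event of probability $e^{-cn/\log n}$. The unit sphere of $\mathbb R^{S^*}$ has a $1/4$-net with at most $9^s$ points, and the maximum of the quadratic form over the sphere is at most twice its maximum over the net. Since $s\log n=o(n)$, a union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:2}
Let $\nu$ be a probability measure, and let the functions $g,\varphi$ satisfy $\int e^{2g^2}d\nu\le e^z$ and $-t|g|-hg^2\le\varphi\le t|g|$, with $t,h\ge0$. Under the probability measure $\widetilde\nu\propto e^\varphi\nu$, we have $\|g\|_{\psi_2}^2\le C\{1+t^2+(1+h)z\}$ with an absolute constant $C$.
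\end{lemma}

\begin{proof}
Since $t|g|\le t^2/4+g^2$, we have $\int e^{g^2+\varphi}d\nu\le e^{t^2/4+z}$. Jensen's inequality gives first $\int g^2d\nu\le z/2$, and then $\int e^\varphi d\nu\ge e^{-t^2/4-(1+h)z/2}$. So $\int e^{g^2}d\widetilde\nu\le e^B$ with $B=t^2/2+(2+h)z$. One more use of Jensen's inequality gives $\int e^{g^2/(1+B)}d\widetilde\nu\le e$.
\end{proof}

\begin{lemma}\label{lem:3}
For $\beta^*\in\mathcal B_n$ we have $I^{-1}e_j=\alpha_jv_j+r_j$, where $|\alpha_j|\le C$, $\|r_j\|_2\le Cm_j$ and $|r_{jk}|\le Cm_jm_k$ for all $k$. In particular, $r_j$ is supported in $S^*$.
\end{lemma}

\begin{proof}
In linear regression $I$ is a multiple of $\Sigma$, so $r_j=0$. In the other models we use the boundedness of $w$, $w'$ and $w''$.

Under $\mathcal X$(ii), put $\varsigma^2=\E\theta_1^2$, $c_0=\E w(\theta_1)$ and $c_1=\E[w(\theta_1)\theta_1^2]/\varsigma^2$. The matrix $\Sigma^{-1/2}I\Sigma^{-1/2}$ acts as $c_1$ on $\Sigma^{1/2}\beta^*$ and as $c_0$ on its orthogonal complement. Hence $c_0,c_1\in[c,C]$, and
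\[
I^{-1}=c_0^{-1}\Sigma^{-1}+(c_1^{-1}-c_0^{-1})\,\varsigma^{-2}\beta^*\beta^{*\T}.
\]
Gaussian integration by parts gives $c_1-c_0=\varsigma^2\,\E w''(\theta_1)$. So the coefficient of $\beta^*\beta^{*\T}$ has size at most $C/\max(1,\|\beta^*\|_2^2)$. The claim follows because $|\beta_j^*|/\max(1,\|\beta^*\|_2)\le m_j$.

Under $\mathcal X$(i), split $I=I_0+B$ into its diagonal and off-diagonal parts, and put $t_j=\beta_j^*x_{1j}$. For a unit vector $u$ whose $j$-th entry is zero, independence gives
\[
|u^\T Be_j|=\big|\E[x_{1j}\{w(\theta_1)-w(\theta_1-t_j)\}\,x_1^\T u]\big|\le Cm_j .
\]
Thus $\|Be_j\|_2\le Cm_j$. In the same way, for $k\ne j$,
\[
B_{jk}=\E\big[x_{1j}x_{1k}\{w(\theta_1)-w(\theta_1-t_j)-w(\theta_1-t_k)+w(\theta_1-t_j-t_k)\}\big].
\]
The expression in braces has size at most $C\min(1,|t_j|)\min(1,|t_k|)$, so $|B_{jk}|\le Cm_jm_k$. Take $\alpha_j=1/I_{jj}$. The two bounds on $r_j$ now follow from the two expressions in
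\[
I^{-1}-I_0^{-1}=-I^{-1}BI_0^{-1}=-I_0^{-1}BI_0^{-1}+I_0^{-1}BI^{-1}BI_0^{-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:4}
W.h.p., simultaneously for all $j$, we have $|r_j^\T R(\beta)|\le Cm_jn\epsilon^2$ and
\begin{equation}\label{cavity}
|v_j^\T R(\beta)|\le Cn\{\epsilon(|\Delta_j|+\tau)+m_j\epsilon^2\}.
\end{equation}
\end{lemma}

\begin{proof}
For a deterministic $v$ with $\|v\|_2\le C$, Taylor's theorem and \eqref{F2} give
\[
|v^\T R(\beta)|\le\|\{\nabla^2L(\beta^*)+nI\}v\|_\infty\|\Delta\|_1+C\sum_iW_i|x_i^\T v|\,u_i^2 .
\]
By Lemma \ref{lem:1}(i) and Cauchy--Schwarz, this is at most $Cn\epsilon^2$ on all of $\mathcal K$, outside an event of probability $O(d^{-9})$. Taking $v=r_j/m_j$ whenever $m_j>0$, and using Theorem \ref{thm:2}, gives the first claim. Taking $v=v_j$ gives \eqref{cavity} when $m_j=1$.

Now fix $j$ such that $\gamma:=\beta_j^*$ satisfies $|\gamma|\le1$. We show that, under the joint law of the data and a posterior draw,
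\begin{equation}\label{target}
\bbP\Big(\beta\in\mathcal K,\ |v_j^\T R(\beta)|>Cn\{\epsilon(|\Delta_j|+\tau)+|\gamma|\epsilon^2\}\Big)\le Cd^{-2}.
\end{equation}
A union bound and Theorem \ref{thm:2} then finish the proof, except for linear regression, which we treat at the end.

\emph{Step 1: the conditional law of one column.} Let $\mathcal G$ be the $\sigma$-field generated by the responses and all columns of $X$ other than the $j$-th. Put
\[
\xi_i=v_j^\T x_i,\quad x_i^\circ=x_i-\xi_ie_j,\quad\theta_i^\circ=x_i^{\circ\T}\beta^*,\quad u_i^\circ=x_i^{\circ\T}\Delta,\quad U_i=1+|T_i-\mu(\theta_i^\circ)| .
\]
For fixed $\beta$, all of these except $\xi_i$ are $\mathcal G$-measurable. We have $\theta_i=\theta_i^\circ+\gamma\xi_i$ and $u_i=u_i^\circ+\Delta_j\xi_i$. The variable $U_i\le W_i+C|\xi_i|$ has order $1$. By \eqref{F2}, the derivatives of $\ell_i$ of orders $2$ to $4$ are bounded by $CU_i$.

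Let $\nu$ be the law of $\xi_i$. By Assumption $\mathcal X$ and Bayes' formula, the $\xi_i$ are independent given $\mathcal G$, with laws proportional to $e^{\varphi_i}\nu$, where $\varphi_i(\xi)=\ell_i(\theta_i^\circ+\gamma\xi)-\ell_i(\theta_i^\circ)$. By \eqref{F1},
\[
-t_i|\xi|-C\gamma^2\xi^2\le\varphi_i(\xi)\le t_i|\xi|,\qquad t_i=C|\gamma|U_i .
\]
Lemma \ref{lem:2}, with $g$ a small multiple of $\xi$, bounds the conditional $\psi_2$ norm of $\xi_i$ by $C(1+t_i)\le CU_i$. We also have
\begin{equation}\label{zeta}
|\zeta_i|\le C|\gamma|U_i,\qquad\zeta_i:=\E[\xi_i\mid\mathcal G].
\end{equation}
For $t_i>1$ this follows from the bound $C(1+t_i)$. For $t_i\le1$, write $\zeta_i=\int\xi(e^{\varphi_i}-1)\,d\nu\big/\int e^{\varphi_i}d\nu$, and use $|e^{\varphi_i}-1|\le|\varphi_i|e^{|\xi|}$ and $\int e^{\varphi_i}d\nu\ge c$.

\emph{Step 2: reduction to a conditionally centered sum.} Define
\begin{gather*}
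g_i(\beta)=\ell_i'(\theta_i^\circ+u_i^\circ)-\ell_i'(\theta_i^\circ),\qquad F(\beta)=\sum_i(\xi_i-\zeta_i)g_i(\beta),\\
V_i=\xi_i\ell_i''(\theta_i)-(\xi_i-\zeta_i)\ell_i''(\theta_i^\circ).
\end{gather*}
By \eqref{zeta}, $|V_i|\le C|\gamma|(U_i\xi_i^2+U_i^2)$. By Lemma \ref{lem:1}(i), there is an event $\Omega_j$ of probability $1-O(d^{-9})$ on which
\begin{gather*}
\sum_i(U_i^8+\xi_i^8)\le Cn,\qquad\Big|\sum_i\xi_i\ell_i'(\theta_i)\Big|\le Cn\tau,\\
\Big|\sum_i\{\xi_i^2\ell_i''(\theta_i)-\E[\xi_i^2\ell_i''(\theta_i)]\}\Big|\le Cn\tau,\qquad\Big\|\sum_i\{V_ix_i^\circ-\E[V_ix_i^\circ]\}\Big\|_\infty\le C|\gamma|n\tau .
\end{gather*}
On $\Omega_j$, every $\beta\in\mathcal K$ satisfies $\sum_i(u_i^\circ)^4\le Cn\epsilon^4$. By Cauchy--Schwarz it then satisfies, for a constant $C_4$,
\begin{equation}\label{Q}
\sum_iU_i^4(u_i^\circ)^2\le Q:=C_4n\epsilon^2 .
\end{equation}

Taylor's theorem gives the three expansions
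\begin{align*}
\ell_i'(\theta_i+u_i)-\ell_i'(\theta_i+u_i^\circ)&=\Delta_j\xi_i\ell_i''(\theta_i)+O\big(U_i|\Delta_j\xi_i|(|u_i|+|u_i^\circ|)\big),\\
\ell_i'(\theta_i+u_i^\circ)-\ell_i'(\theta_i)&=g_i+\{\ell_i''(\theta_i)-\ell_i''(\theta_i^\circ)\}u_i^\circ+O\big(U_i|\gamma\xi_i|(u_i^\circ)^2\big),\\
\zeta_ig_i&=\zeta_i\ell_i''(\theta_i^\circ)u_i^\circ+O\big(|\gamma|U_i^2(u_i^\circ)^2\big).
\end{align*}
The second one expands $u\mapsto\ell_i'(\theta_i+u)-\ell_i'(\theta_i^\circ+u)$, whose second derivative has size at most $CU_i|\gamma\xi_i|$. Multiply the first two by $\xi_i$, add them, insert the third, and sum over $i$. On $\Omega_j$ and for $\beta\in\mathcal K$, Cauchy--Schwarz bounds the remainders, and we get
\[
v_j^\T\{\nabla L(\beta)-\nabla L(\beta^*)\}=F(\beta)+\Delta_j\sum_i\xi_i^2\ell_i''(\theta_i)+\Delta^\T\sum_iV_ix_i^\circ+O\big(n\epsilon|\Delta_j|+|\gamma|n\epsilon^2\big).
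\]
Conditioning on $\mathcal G$ shows that $\E[V_ix_i^\circ]=\E[\xi_i\ell_i''(\theta_i)x_i^\circ]$. So, for fixed $\Delta$, the two linear terms together have mean $n\,\E[\xi_1\ell_1''(\theta_1)x_1^\T]\Delta=-nv_j^\T I\Delta$. On $\Omega_j$ they differ from this mean by at most $Cn\tau(|\Delta_j|+|\gamma|\|\Delta\|_1)$. Hence, on $\Omega_j$ and for all $\beta\in\mathcal K$,
\begin{equation}\label{reduction}
|v_j^\T R(\beta)-F(\beta)|\le Cn(\epsilon|\Delta_j|+|\gamma|\epsilon^2).
\end{equation}

\emph{Step 3: decoupling the posterior from the column.} For $\tau\le t\le1$, let $\mathcal J_t$ be the set of $\beta$ satisfying \eqref{Q} and $|\Delta_j|\le t$. This set is determined by $\mathcal G$. We may assume that it has positive prior mass, since otherwise it has no posterior mass. Split $L=L_1+L_2$, where
\[
L_1(\beta)=\sum_i\{\ell_i(\theta_i+\Delta_j\xi_i)-\ell_i(\theta_i)\},\qquad
L_2(\beta)=\sum_i\{\ell_i(\theta_i^\circ+u_i^\circ+\beta_j\xi_i)-\ell_i(\theta_i^\circ+\beta_j\xi_i)\}.
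\]
On $\Omega_j$ we have $|L_1|\le Cn(\tau t+t^2)\le Cnt^2$ throughout $\mathcal J_t$.

Fix $\beta\in\mathcal J_t$, and put $\overline L_2(\beta)=\E[L_2(\beta)\mid\mathcal G]$ and $H=L_2-\overline L_2$. The $i$-th term of $L_2$ is a Lipschitz function of $\xi_i$ with constant $C|\beta_j|U_i|u_i^\circ|$. Also $|g_i(\beta)|\le CU_i|u_i^\circ|$. By Step 1 and \eqref{Q}, for every real $h$,
\begin{equation}\label{mgf}
\E[e^{hH(\beta)}\mid\mathcal G]\le e^{Ch^2(\gamma^2+t^2)Q},\qquad\E[e^{hF(\beta)}\mid\mathcal G]\le e^{Ch^2Q}.
\end{equation}

Let $\nu^\circ$ be the probability measure on $\mathcal J_t$ proportional to $e^{\overline L_2}\Pi_n$. It is well defined because $\overline L_2$ is bounded on $\mathcal J_t$, and it is determined by $\mathcal G$. Jensen's inequality gives $(\int e^Hd\nu^\circ)^{-1}\le\int e^{-H}d\nu^\circ$. Restricting the denominator of the posterior to $\mathcal J_t$, we obtain on $\Omega_j$, for any $z>0$,
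\[
\Pi_n(\beta\in\mathcal J_t,\ |F(\beta)|>z\mid X,Y)\le e^{Cnt^2}\iint\one\{|F(\beta)|>z\}\,e^{H(\beta)-H(\beta')}\,\nu^\circ(d\beta)\,\nu^\circ(d\beta').
\]
By Fubini's theorem, H\"older's inequality and \eqref{mgf}, the conditional expectation of the right side given $\mathcal G$ is at most
\[
2\exp\{Cnt^2+C(\gamma^2+t^2)Q-cz^2/Q\}.
\]
We have $Q\le n$ and $nt^2\ge\log d$. So the choice $z=C_5(\sqrt{nQ}\,t+|\gamma|Q)$, with $C_5$ large, makes this bound at most $2d^{-3}$.

Apply this to the $O(\log n)$ values $t=2^k\tau\le1$, $k\ge0$. On $\Omega_j$, each $\beta\in\mathcal K$ lies in $\mathcal J_t$ for one such $t\le2|\Delta_j|+\tau$. Hence, outside an event of probability $O(d^{-2})$, $\beta\in\mathcal K$ implies
\[
|F(\beta)|\le Cn\{\epsilon(|\Delta_j|+\tau)+|\gamma|\epsilon^2\}.
\]
Together with \eqref{reduction}, this proves \eqref{target}.

\emph{Linear regression.} Here $w$ is constant and $L=\sum_i(Z_iu_i-wu_i^2/2)$, with $Z_i\sim N(0,w)$ independent of $x_i$. The joint law of $(X,\Delta)$ is therefore the same as in the problem with truth zero and the prior translated by $-\beta^*$. Both $R(\beta)$ and the last three constraints defining $\mathcal K$ depend only on $(X,\Delta)$ and the number $s$. Steps 1--3 used only these three constraints. They used no property of the prior and no relation between $s$ and the truth. So \eqref{target} holds with $\gamma=0$ for every $j$, whatever the size of $\beta_j^*$.
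\end{proof}

\end{document}
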